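# The least nuclear norm of a nonnegative matrix with prescribed Perron vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entrywise nonnegative matrices with prescribed positive left and right eigenvectors for the eigenvalue one always include a matrix of rank one. We determine their least nuclear norm within a factor of 7 by a closed formula $\Psi$ in the two vectors, and we prove that each such matrix with nuclear norm $O(\Psi)$ has rank $\Omega(\Psi)$. For $n$-state transition matrices with a prescribed positive stationary distribution, the least nuclear norm is $\ln n+O(1)$ in the worst case, and for some distributions every minimizer has rank at least $n/2$. For stationary probabilities proportional to $i^{-\alpha}$ we find a phase transition at $\alpha=1/2$ and the exact leading constant above it.

## 1 Introduction

All matrices below are real. We write $\|X\|$, $\|X\|_2$ and $\|X\|_*$ for the Frobenius, operator and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $e$ for the vector of ones. Inequalities between matrices or vectors are entrywise. For vectors $v,w\in\Re^n$ with positive entries, let

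$$\mathcal F=\mathcal F(v,w):=\{X\in\Re^{n\times n}:\ X\ge 0,\ Xv=v,\ X^Tw=w\}.$$

When $v=e$, this is the set of transition matrices with stationary distribution proportional to $w$.

Jiang, Sun and Toh [6, Section 5.4], following a problem of Ho and Van Dooren [5], seek a low rank approximation of a positive matrix that retains its Perron vectors, and hence its centrality or PageRank scores. With the Perron root scaled to one, their model is

$$\min\Big\{\frac12\|X_{\mathcal E}-\widetilde M_{\mathcal E}\|^2+\rho\|X\|_*\ :\ X\in\mathcal F\Big\},\tag{1}$$

where $\widetilde M_{\mathcal E}$ consists of the observed entries and $\rho>0$. The set $\mathcal F$ contains exactly one matrix of rank one, namely $vw^T/\langle v,w\rangle$. One therefore expects a large $\rho$ to force the rank down. As $\rho\to\infty$, the cluster points of the solutions of (1) solve

$$\nu=\nu(v,w):=\min\{\|X\|_*:\ X\in\mathcal F\}.\tag{2}$$

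In this paper we ask how large $\nu$ is, and how far down the nuclear norm can actually push the rank.

Without the constraint $X\ge0$ the optimal value is at most 2, because the orthogonal projector onto $\mathrm{span}\{v,w\}$ is then feasible. With this constraint, the answer is governed by

$$\Psi=\Psi(v,w):=\sum_{i=1}^n\Big(\sum_{j=1}^n\min\Big\{\frac{v_j}{v_i},\frac{w_j}{w_i}\Big\}^2\Big)^{-1}.\tag{3}$$

We prove, for all positive $v,w$ and with an absolute constant $c>0$, that

$$\frac{\Psi}{7}\le\nu\le\Psi,\qquad \mathrm{rank}(X)\ge\frac{c\,\Psi}{\ln(2+\|X\|_*/\Psi)}\quad\forall X\in\mathcal F.\tag{4}$$

Thus a feasible matrix of rank much smaller than $\Psi$ has a nuclear norm that is exponentially large in $\Psi/\mathrm{rank}(X)$. Every solution of (1) with large $\rho$ has rank $\Omega(\Psi)$, whatever the data. The number $\Psi$ can be of order $n$.

For transition matrices we obtain more precise results. The supremum of $\nu$ over positive stationary distributions is $\ln n+O(1)$. If the stationary probabilities decay geometrically, at a rate that is fast enough in terms of $n$, then every solution of (2) has rank at least $n/2$. If they are proportional to $i^{-\alpha}$, then $\nu$ is bounded for fixed $0\le\alpha<1/2$ and of order $\ln\ln n$ for $\alpha=1/2$. For fixed $\alpha>1/2$ it is asymptotic to $\kappa(\alpha)\ln n$, where

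$$\kappa(\alpha):=2\alpha\,(2\alpha-1)^{\alpha/(1-\alpha)},\qquad \kappa(1):=2\exp(-2).\tag{5}$$

The PageRank distributions measured in [9] correspond to $\alpha\approx0.9$, which lies in the last regime.

The nuclear norm heuristic goes back to Fazel [3]. Its guarantees under random linear measurements [10], and its statistical guarantees for Markov chains [14], do not concern the constraints in (2). Gillis and Van Dooren [4] prescribe the stationary distribution of a chain, but they minimize an entrywise $\ell_1$ perturbation. We know of no earlier study of (2).

Several known ideas enter our proofs. The positive-part form of the least Frobenius norm matrix is standard in quadratically regularized optimal transport [1, 8]. The unitary operators in Section 5.3 are variants of the one associated with the Cesàro operator by Brown, Halmos and Shields [2]. Section 5.2 uses the factorization of triangular matrices found in Shields [11]. The quantity $\Psi$ is also known in another context. It is the order-zero diversity of Leinster and Cobbold [7], a weighted form of Willerton's spread [13], of the points $\ln(v_i/w_i)$ on the real line with weights $v_iw_i$.

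The paper is arranged as follows. Section 2 collects preliminaries and identifies the case in which the rank one matrix is optimal. Sections 3 and 4 prove the two parts of (4). Section 5 treats three families of examples analytically, and Section 6 concludes.

## 2 Preliminaries

Put $\pi_i=v_iw_i$, $r_i=v_i/w_i$ and $\tau_i=\ln r_i$. We number the indices so that $\tau_1\le\cdots\le\tau_n$. The set $\mathcal F$ is a polytope, and it is closed under matrix multiplication. For $X\in\mathcal F$, the *flow* $(w_iX_{ij}v_j)$ has row sums and column sums $\pi$. Hence, for all $\xi,\eta\in\Re^n$,

$$\sum_{i,j}w_iv_j(\xi_i+\eta_j)X_{ij}=\sum_i\pi_i(\xi_i+\eta_i).\tag{6}$$

For the same reason, the net downward flow

$$\delta_k(X):=\sum_{j\le k<i}w_iX_{ij}v_j-\sum_{i\le k<j}w_iX_{ij}v_j\tag{7}$$

vanishes for every $k$ when $X\in\mathcal F$.

We use two elementary facts. If $X\ge0$ and $M\le G$, then $\langle M,X\rangle\le\|G\|_2\|X\|_*$. The second is the Schur test: if $G\ge0$, $z>0$, $Gz\le Cz$ and $G^Tz\le Cz$, then $\|G\|_2\le C$.

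**Proposition 2.1.** *The matrix $vw^T/\langle v,w\rangle$ solves (2) if and only if the angle $\theta$ between $v$ and $w$ is at most $45^\circ$.*

*Proof.* Normalize $v,w$ to unit length. Every $X\in\mathcal F$ has $\|X\|_*\ge1$, which settles the case $\theta=0$. Let $\theta>0$. The matrix is strictly positive, so it is optimal if and only if some subgradient $G$ of the nuclear norm at that matrix has the form $yv^T+wz^T$. Equivalently, $G$ must vanish as a bilinear form on $w^\perp\times v^\perp$. By [12], the subgradients are $G=vw^T+Z$ with $v^TZ=0$, $Zw=0$ and $\|Z\|_2\le1$.

Let $\tilde v\perp v$ and $\tilde w\perp w$ be the unit vectors in $\mathrm{span}\{v,w\}$ with $\langle\tilde v,w\rangle=\langle\tilde w,v\rangle=\sin\theta$. Then

$$\tilde w^TG\tilde v=\sin^2\theta+\cos^2\theta\,\tilde v^TZ\tilde w .$$

So $\tan\theta\le1$ is necessary. It is also sufficient, with $Z=-\tan^2\theta\,\tilde v\tilde w^T$. □

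Next we put $\Psi$ in a more convenient form. For $t\in\Re$, define

$$f(t):=\sum_j\pi_je^{-|t-\tau_j|}=e^{-t}\sum_{\tau_j\le t}v_j^2+e^{t}\sum_{\tau_j>t}w_j^2,\qquad d_i:=\frac{\pi_i}{f(\tau_i)}.$$

Then $d_i$ is the $i$-th term of (3), so $\Psi=\sum_id_i$. Let

$$q(t):=\frac{e^{-t}}{f(t)}\sum_{\tau_j\le t}v_j^2\in[0,1],\qquad \ell(t):=\int_{-\infty}^tq(1-q),$$

$$x(t):=\frac{t+\ln f(t)}2,\qquad y(t):=\frac{t-\ln f(t)}2 .$$

Write $\ell_i=\ell(\tau_i)$ and $L=\ell(\infty)$, and let $D$ be the measure that places mass $d_i$ at $\tau_i$ for each $i$.

**Lemma 2.1.** *(i) Away from the points $\tau_i$, we have $x'=1-q$, $y'=q$, $|(\ln f)'|\le1$ and $\ell'\le\min\{x',y',1/4\}$.*

*(ii) As measures, $D=dq+2\,d\ell$. In particular, $\Psi=1+2L$.*

*(iii) For $a\in[0,L]$ and $\beta>0$,*

$$\sum_id_ie^{-\beta|\ell_i-a|}\le1+\frac4\beta,\qquad \sum_id_ie^{-|\ell_i-a|}\ge1 .$$

*Proof.* Part (i) follows from $f'/f=1-2q$.

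Between the points $\tau_i$ we have $q'=-2q(1-q)$, and the jumps of $q$ are the atoms of $D$. Also $q=0$ to the left of $\tau_1$ and $q=1$ to the right of $\tau_n$. This gives (ii).

By (ii), the interval $\{t:|\ell(t)-a|\le h\}$ has $D$-mass at most $1+4h$. Integrating this bound against $\beta e^{-\beta h}dh$ gives the first inequality in (iii). For the second, let $\chi=e^{-|\ell-a|}$. Since $|\chi'|\le\chi\ell'$, integration by parts gives

$$\int\chi\,dD=\chi(\infty)-\int q\chi'+2\int\chi\,d\ell\ \ge\ e^{-(L-a)}+\int_a^Le^{-(z-a)}dz=1.\qquad\square$$

## 3 A closed formula for the least nuclear norm

The upper bound comes from squaring the matrix of least Frobenius norm in $\mathcal F$. The next proposition shows that the squared norm of this matrix equals its trace, and it bounds each diagonal entry.

**Proposition 3.1.** *Let $A$ minimize $\|\cdot\|$ over $\mathcal F$. There are $\xi_1\le\cdots\le\xi_n$ and $\eta_1\ge\cdots\ge\eta_n$ such that $A_{ij}=w_iv_j(\xi_i+\eta_j)_+$. With $s_i:=\xi_i+\eta_i$, we have*

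$$\|A\|^2=\sum_i\pi_is_i,\qquad 0<\pi_is_i\le d_i\quad(1\le i\le n).$$

*Proof.* The constraints are polyhedral, so the KKT conditions hold and give the stated form of $A$ for some $\xi,\eta$. Feasibility reads

$$\sum_jv_j^2(\xi_k+\eta_j)_+=r_k,\qquad \sum_iw_i^2(\xi_i+\eta_k)_+=\frac1{r_k}.\tag{8}$$

The left sides are strictly increasing in $\xi_k$ and $\eta_k$, respectively, wherever they are positive. This proves the monotonicity. The formula for $\|A\|^2$ is (6) with $X=A$.

Fix $k$ and write $s=s_k$, $r=r_k$. If $s\le0$, then $A_{ij}=0$ for $i\le k\le j$. All flow from the first $k$ rows would then enter the first $k-1$ columns, which is impossible. So $s>0$.

For $i\le k<j$, let $p_i=(\xi_i+\eta_k)_+$ and $p_j'=(\xi_k+\eta_j)_+$. Both lie in $[0,s]$, so

$$\xi_i+\eta_j\le p_i+p'_j-s\le p_ip'_j/s.$$

For $j\le k<i$ we have $\xi_i+\eta_j\ge s$. Put

$$V=\sum_{j\le k}v_j^2,\quad W=\sum_{i>k}w_i^2,\quad U=\sum_{i\le k}w_i^2p_i,\quad U'=\sum_{j>k}v_j^2p_j'.$$

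The equation $\delta_k(A)=0$ now gives $sVW\le UU'/s$. By (8), $U'\le r-sV$ and $U\le1/r-sW$. Therefore

$$s^2VW\le(r-sV)(1/r-sW),$$

which simplifies to $s(V/r+Wr)\le1$. Since $V/r+Wr=f(\tau_k)$, this says that $\pi_ks_k\le d_k$. □

For the lower bound, take a positive continuous function $\varphi$ and a number $\lambda>0$, and set

$$M^{\varphi,\lambda}_{ij}:=w_iv_j\Big(\varphi(\tau_i)+\varphi(\tau_j)+\lambda\int_{\tau_j}^{\tau_i}\varphi\Big),$$

where the integral is signed. By (6),

$$\langle M^{\varphi,\lambda},X\rangle=2\sum_i\pi_i\varphi(\tau_i)\qquad\forall X\in\mathcal F.\tag{9}$$

We have $w_iv_j=\sqrt{\pi_i\pi_j}\,e^{(\tau_j-\tau_i)/2}$, $1/f=e^{y-x}$ and $x(t)+y(t)=t$. Substitution shows that, for $\tau_j\le\tau_i$,

$$M^{1/f,\lambda}_{ij}=\sqrt{d_id_j}\;m_\lambda(\tau_i,\tau_j),$$

where, for $u\le t$,

$$m_\lambda(t,u):=e^{x(u)-x(t)}+e^{y(u)-y(t)}+\lambda\int_u^te^{x(u)-x(z)+y(z)-y(t)}dz.\tag{10}$$

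**Proposition 3.2.** *There is a matrix $G\ge M^{1/f,\,3/2}$ with $\|G\|_2\le14$.*

*Proof.* Write $M=M^{1/f,3/2}$. Let $N$ agree with $M$ where $\tau_j\le\tau_i$ and vanish elsewhere. We first show that $\|N\|_2\le10$. Define

$$S_1(t)=\int_{(-\infty,t]}e^{x(u)-x(t)}dD(u),\qquad S_2(t)=\int_{(-\infty,t]}e^{y(u)-y(t)}dD(u),$$

$$\gamma(t)=\int_{-\infty}^tq(z)e^{x(z)-x(t)}x'(z)\,dz,\qquad [g](t)=\int_{-\infty}^tg(z)e^{y(z)-y(t)}y'(z)\,dz.$$

Note that $0\le\gamma\le1$ and $[1]\le1$. By Lemma 2.1, $D=dq+2q\,dx=dq+2(1-q)\,dy$. Integration by parts gives

$$S_1=q+\gamma,\qquad S_2=q+[2-3q].$$

Integrating the identity $dS_1=dD-x'S_1\,dz$ against $e^{y(z)-y(t)}$, and using $x'+y'=1$, we also get

$$\int_{-\infty}^tS_1(z)e^{y(z)-y(t)}dz=S_2(t)-S_1(t)+2[S_1](t).$$

Consequently, by (10),

$$\begin{aligned}\sum_{\tau_j\le t}d_j\,m_{3/2}(t,\tau_j)&=S_1+S_2+\tfrac32\big(S_2-S_1+2[S_1]\big)\\&=2q-\tfrac12\gamma+\big[5-\tfrac92q+3\gamma\big]\le10.\end{aligned}$$

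With $\sqrt d=(\sqrt{d_i})_i$, this says that $N\sqrt d\le10\sqrt d$. Interchanging $v$ and $w$ reverses the $\tau$-axis, preserves $d$ and transposes $N$. So $N^T\sqrt d\le10\sqrt d$ as well, and the Schur test gives $\|N\|_2\le10$.

Now let $\Delta=\tau_j-\tau_i>0$ and $\sigma_k=1/f(\tau_k)$. Since $\ln f$ is 1-Lipschitz, on $[\tau_i,\tau_j]$ we have

$$1/f(z)\ge\max\{\sigma_ie^{\tau_i-z},\ \sigma_je^{z-\tau_j}\}.$$

These two curves cross within the interval. Hence

$$\int_{\tau_i}^{\tau_j}\frac1f\ge\sigma_i+\sigma_j-2\sqrt{\sigma_i\sigma_j}\,e^{-\Delta/2}.$$

Using $\sigma_i+\sigma_j\ge2\sqrt{\sigma_i\sigma_j}$, and $(3-z)z^2\le4$ for $z\ge0$, we obtain

$$M_{ij}\le\sqrt{d_id_j}\,(3-e^{\Delta/2})\le4B_{ij},\qquad B_{ij}:=\sqrt{d_id_j}\,e^{-|\tau_i-\tau_j|}.$$

The symmetric nonnegative matrix $B$ fixes the positive vector $(\pi_i/\sqrt{d_i})_i$, so $\|B\|_2=1$. Take $G=N+4B$. □

**Theorem 3.1.** *For all positive $v,w\in\Re^n$, we have $\Psi/7\le\nu\le\Psi$.*

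*Proof.* Let $A$ be as in Proposition 3.1. Then $A^2\in\mathcal F$ and $\|A^2\|_*\le\|A\|^2\le\Psi$. Conversely, (9) and Proposition 3.2 give $2\Psi\le14\|X\|_*$ for every $X\in\mathcal F$. □

**Remark 3.1.** The upper bound is attained when $v=w$. Lemma 2.1 gives $\Psi\le1+(\tau_n-\tau_1)/2$, so $\nu$ can be large only if the ratios $v_i/w_i$ range over many orders of magnitude. If $v=e$, then $d_i\le1/i$ and hence

$$\nu(e,w)\le\Psi(e,w)\le1+\frac12+\cdots+\frac1n.\tag{11}$$

## 4 The rank of a feasible matrix with small nuclear norm

In this section we localize the preceding lower bound. For $a\in[0,L]$, define $u_a\in\Re^n$ by

$$u_a(i)=\sqrt{d_i}\,e^{-|\ell_i-a|/2}.$$

Lemma 2.1 gives $1\le\|u_a\|^2\le5$.

**Lemma 4.1.** *For every $X\in\mathcal F$ and $a\in[0,L]$, we have $u_a^TXu_a\ge1/10$.*

*Proof.* Let $\chi=e^{-|\ell-a|}$, $\varphi=\chi/f$ and $M=M^{\varphi,3}$. By (9), $\langle M,X\rangle=2\|u_a\|^2\ge2$. It therefore suffices to prove that $M\le19\,u_au_a^T$.

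We first bound (10). Let $u\le z\le t$. The number $x(z)-x(u)+y(t)-y(z)$ is at least each of

$$\ell(t)-\ell(u),\qquad x(z)-x(u),\qquad y(t)-y(z).$$

Split $dz=x'dz+y'dz$ in (10). Use the average of the first two bounds for the part with $x'$, and the average of the first and third for the part with $y'$. The integral is then at most $4e^{-(\ell(t)-\ell(u))/2}$, so

$$m_3(t,u)\le14\,e^{-(\ell(t)-\ell(u))/2}.$$

Suppose that $\tau_j\le\tau_i$. For $z\in[\tau_j,\tau_i]$,

$$|\ell_i-a|+|\ell_j-a|\le2|\ell(z)-a|+\ell_i-\ell_j .$$

Hence

$$M_{ij}\le\Big(\max_{[\tau_j,\tau_i]}\chi\Big)M^{1/f,3}_{ij}\le14\,u_a(i)u_a(j).$$

Suppose instead that $\Delta=\tau_j-\tau_i>0$. Since $\ln\varphi$ is $5/4$-Lipschitz,

$$\int_{\tau_i}^{\tau_j}\varphi\ge\tfrac45\big(1-e^{-5\Delta/4}\big)\max\{\varphi(\tau_i),\varphi(\tau_j)\}.$$

This implies $M_{ij}\le0$ when $\Delta\ge2$. When $\Delta<2$, drop the integral and use the Lipschitz constants $1$ of $\ln f$ and $1/4$ of $\ln\chi$. We get

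$$M_{ij}\le2e^{9\Delta/8}u_a(i)u_a(j)\le19\,u_a(i)u_a(j).\qquad\square$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all positive $v,w$ and all $X\in\mathcal F(v,w)$,*

$$\mathrm{rank}(X)\ge\frac{c\,\Psi}{\ln(2+\|X\|_*/\Psi)}.$$

*Proof.* Write $X=PQ^T$ with $\|P\|^2=\|Q\|^2=\|X\|_*$. Let $a$ range over the integers in $[0,L]$. There are at least $\Psi/3$ of them. Put $g_a(i)=\sqrt{d_i}\,e^{-|\ell_i-a|/4}$. By the Cauchy–Schwarz inequality and Lemma 2.1, every $z\in\Re^n$ satisfies

$$\sum_a\langle g_a,z\rangle^2\le17\sum_a\sum_iz_i^2e^{-|\ell_i-a|/4}\le153\|z\|^2 .$$

Hence at least $\Psi/6$ of these integers, which we call good, satisfy

$$\|P^Tg_a\|^2+\|Q^Tg_a\|^2\le K:=1836\,\|X\|_*/\Psi .$$

Theorem 3.1 shows that $K\ge5$. For good $a$ and $a'$, put $Y_{aa'}=u_a^TXu_{a'}$. Since $X\ge0$,

$$0\le Y_{aa'}\le g_a^TXg_{a'}\le K.$$

We claim that $Y_{aa'}\le2Ke^{-h/8}$ when $h=a'-a>0$. The pairs $(i,j)$ with $|\ell_i-a|+|\ell_j-a'|\ge h/2$ contribute at most $e^{-h/8}g_a^TXg_{a'}\le Ke^{-h/8}$.

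Every other pair has $\ell_j-\ell_i>h/2$, and thus $\tau_j-\tau_i>2h$. The nonnegative matrix $\widehat X_{ij}=X_{ij}e^{(\tau_j-\tau_i)/2}$ and its transpose both fix $(\sqrt{\pi_i})_i$, so $\|\widehat X\|_2\le1$. These pairs therefore contribute at most $e^{-h}\|u_a\|\|u_{a'}\|\le5e^{-h}$. The claim follows.

Let $H=\lceil16\ln(100K)\rceil$. Some residue class modulo $H$ contains at least $\Psi/(6H)$ good integers. On this set of integers, consider the matrix with entries $Y_{aa'}e^{(a'-a)/16}$. Its rank is at most $\mathrm{rank}(X)$. Its diagonal entries are at least $1/10$ by Lemma 4.1. Its other entries lie between $0$ and $2Ke^{-|a-a'|/16}$, so in each row they sum to at most

$$4K\sum_{k\ge1}(100K)^{-k}<\frac1{10}.$$

The matrix is strictly diagonally dominant and hence nonsingular. Thus $\mathrm{rank}(X)\ge\Psi/(6H)$. □

**Corollary 4.1.** *For any data and any $\rho>0$, every solution $X_\rho$ of (1) satisfies*

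$$\mathrm{rank}(X_\rho)\ge\frac{c\,\Psi}{\ln(3+\rho_0/\rho)},\qquad \rho_0:=\frac{(\Psi+\|\widetilde M_{\mathcal E}\|)^2}{2\Psi}.$$

*Proof.* A solution $X^*$ of (2) satisfies $\|X^*\|\le\|X^*\|_*\le\Psi$. Comparing the objective values of $X_\rho$ and $X^*$ in (1) gives $\|X_\rho\|_*\le\Psi(1+\rho_0/\rho)$. Now apply Theorem 4.1. □

## 5 Examples

### 5.1 Example 1

Let $v_i=2^i$ and $w_i=2^{-i}$. Then $d_i^{-1}=\sum_j4^{-|i-j|}$, so $3n/5\le\Psi\le n$. For $\rho\ge\rho_0$, every solution of (1) has rank $\Omega(n)$, although a matrix of rank one is feasible.

This example also shows that the logarithm in Theorem 4.1 has the right order. For $1\le h\le n$, split the indices into $\lceil n/h\rceil$ intervals $S$ of length at most $h$. The block diagonal matrix with blocks $v_Sw_S^T/\langle v_S,w_S\rangle$ is feasible. It has rank $\lceil n/h\rceil$ and nuclear norm at most $2^hn$.

### 5.2 Example 2

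We turn to transition matrices, so that $v=e$. The next theorem shows that (11) is sharp up to an additive constant, and that exact minimizers can have rank exponentially larger than $\Psi$.

**Theorem 5.1.** *Fix $n$, and let $m=\lceil n/2\rceil$ and $w_i=K^{-i}$. Then*

$$\lim_{K\to\infty}\nu(e,w)=\sum_{i<m}\frac1{\sqrt{i(i+1)}}+\sqrt{\frac{n-m+1}m}=\ln n+O(1).$$

*For all sufficiently large $K$, depending on $n$, every solution of (2) has rank at least $m$. For such $K$ and any fixed data, the same holds for the solutions of (1) when $\rho$ is sufficiently large.*

*Proof.* We first minimize the nuclear norm over the set $\mathcal L$ of lower triangular transition matrices.

Every lower triangular $X$ factors as $X=PQ$ with $P,Q$ lower triangular and $\|P\|^2=\|Q\|^2=\|X\|_*$ (cf. [11]). Indeed, for invertible $X$ choose a lower triangular $Q$ with $Q^TQ=(X^TX)^{1/2}$ and put $P=XQ^{-1}$. The singular case follows by taking limits.

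Define

$$p_i=\frac1{\sqrt{i(i+1)}}\quad(i<m),\qquad p_i=\frac1{\sqrt{m(n-m+1)}}\quad(i\ge m).$$

Then $p_1>\cdots>p_m=\cdots=p_n$. Let $p^{(t)}$ be $p$ with its first $t-1$ entries set to zero, and let $e^{(t)}$ be the indicator vector of $\{1,\dots,t\}$. Direct calculation gives $\|p^{(t)}\|\|e^{(t)}\|\le1$, with equality for $t\le m$.

Let $X=PQ\in\mathcal L$, and write $P_t$ for the $t$-th column of $P$ and $Q_t^T$ for the $t$-th row of $Q$. Then

$$\sum_ip_i=p^TXe=\sum_t\langle p^{(t)},P_t\rangle\langle Q_t,e^{(t)}\rangle\le\sum_t\|P_t\|\|Q_t\|\le\|X\|_*.$$

Equality forces $X=\sum_tc_t\,p^{(t)}(e^{(t)})^T$ for some $c_t\ge0$. The row sums then force

$$tc_t=1/p_t-1/p_{t-1},\qquad\text{where } 1/p_0:=0.$$

Thus $c_t>0$ exactly for $t\le m$. The resulting matrix $X^\circ$ belongs to $\mathcal L$ and has rank $m$. It satisfies $\|X^\circ\|_*\le\sum_tc_t=p^TX^\circ e=\sum_ip_i$. So $X^\circ$ is the unique minimizer over $\mathcal L$.

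Every $X\in\mathcal F(e,w)$ satisfies $X_{ij}\le K^{i-j}$ for $j>i$. Hence all cluster points of feasible matrices, as $K\to\infty$, lie in $\mathcal L$.

Conversely, let $X\in\mathcal L$ have a positive diagonal. Such matrices are dense in $\mathcal L$. Insert the entries $K^{i-j}X_{ji}$ at the positions $j>i$, and adjust the diagonal to restore the row sums. For large $K$ the result is nonnegative and reversible with respect to $w$, so it lies in $\mathcal F(e,w)$. It tends to $X$ as $K\to\infty$.

It follows that $\nu\to\sum_ip_i$ and that all solutions of (2) converge to $X^\circ$. Both rank statements follow because the set of matrices of rank at least $m$ is open. □

### 5.3 Example 3

Finally, we consider stationary distributions that follow a power law.

**Theorem 5.2.** *Let $v=e$ and $w_i=i^{-\alpha}$ with $\alpha\ge0$ fixed. As $n\to\infty$,*

$$\nu=\begin{cases}O(1)&\text{if }\alpha<1/2,\\ \Theta(\ln\ln n)&\text{if }\alpha=1/2,\\ (\kappa(\alpha)+o(1))\ln n&\text{if }\alpha>1/2,\end{cases}$$

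*where $\kappa$ is given by (5).*

*Proof.* Here $d_i^{-1}=i+i^{2\alpha}\sum_{i<j\le n}j^{-2\alpha}$.

If $\alpha<1/2$, then $d_i\le2n^{2\alpha-1}i^{-2\alpha}$ for $i\le n/2$, and $d_i\le2/n$ otherwise. So $\Psi=O(1)$.

If $\alpha=1/2$, put $z_i=1+\sum_{i<j\le n}1/j$. Then $d_i=z_{i-1}/z_i-1=\ln(z_{i-1}/z_i)+O(i^{-2})$. So $\Psi=\ln\ln n+O(1)$. Theorem 3.1 settles both cases.

Now let $\alpha>1/2$. Define $b>1$ by $\int_1^bt^{\alpha-2}dt=2$. Then $b^{\alpha-1}=2\alpha-1$ and $\kappa:=\kappa(\alpha)=2\alpha b^{-\alpha}$.

*Lower bound.* For $\beta>1/2$, define an operator on $L^2(0,\infty)$ by

$$(T_\beta g)(t)=(2\beta-1)\,t^{-\beta}\int_0^tz^{\beta-1}g(z)\,dz.$$

The unitary substitution $g\mapsto e^{s/2}g(e^s)$ turns $I-T_\beta$ into a Fourier multiplier with symbol $(\mathrm i\omega-\beta+\frac12)/(\mathrm i\omega+\beta-\frac12)$. Hence $I-T_\beta$ is unitary.

Let $\mathcal G$ be the product of $(I-T_1)(I-T_\alpha)$ with the unitary dilation $g\mapsto b\,g(b^2\,\cdot)$, the dilation acting first. Multiplying out gives

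$$(\mathcal Gg)(t)=b\,g(b^2t)+\int_0^{b^2t}\frac1{bt}\,k\Big(\frac z{b^2t}\Big)g(z)\,dz,$$

where

$$k(u):=-2\alpha+\alpha(2\alpha-1)\int_u^1s^{\alpha-2}ds\qquad(u>0).$$

We have $k(u)<0$ for $u\ge1$. Also $\int_{b^{-2}}^1s^{\alpha-2}ds=4\alpha/(2\alpha-1)^2$, which gives $k(b^{-2})/b=\kappa$. Therefore, for all $t,z>0$,

$$\frac1{bt}\,k\Big(\frac z{b^2t}\Big)=t^{-\alpha}\big(\kappa t^{\alpha-1}+\Phi(t)-\Phi(z)\big),$$

where $\Phi$ is a constant multiple of an antiderivative of $t^{\alpha-2}$.

Let $\mathbf 1_j$ be the indicator function of $(j-1,j]$, and let $\phi_i(t)=(t/i)^\alpha\mathbf 1_i(t)$. Both families are orthogonal, and their members have norm at most one. So the matrix $G_{ij}=\langle\phi_i,\mathcal G\mathbf 1_j\rangle$ satisfies $\|G\|_2\le1$.

Dropping the nonnegative dilation term, and extending the integral to all $z>0$, can only decrease $G_{ij}$. Thus

$$G_{ij}\ge i^{-\alpha}\Big(\kappa\,\frac{i^\alpha-(i-1)^\alpha}\alpha+\int_{i-1}^i\Phi-\int_{j-1}^j\Phi\Big).$$

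By (6),

$$\nu\ge\frac\kappa\alpha\sum_{i=1}^n\Big(1-\big(1-\tfrac1i\big)^\alpha\Big)=\kappa\ln n+O(1).$$

*Upper bound.* Let $A,\xi,\eta,s$ be as in Proposition 3.1. Suppose that $B\ge0$ and $\delta_k(B)\ge0$ for all $k$. Since $\eta$ is nonincreasing,

$$\sum_{i,j}w_iB_{ij}(\eta_j-\eta_i)=\sum_{k<n}(\eta_k-\eta_{k+1})\,\delta_k(B)\ge0 .$$

It follows that

$$\sum_i(Be)_i\,\pi_is_i\le\sum_{i,j}w_iB_{ij}(\xi_i+\eta_j)\le\langle A,B\rangle\le\|A\|\|B\|.\tag{12}$$

To choose $B$, put $\psi(u)=\int_u^bt^{\alpha-2}dt$ and $h_0=\alpha b^{-\alpha}\psi$ on $(0,b)$. Integration by parts gives $\int_0^b\psi=b^\alpha/\alpha$ and $\int_0^b\psi^2=2b^\alpha/\alpha$. Hence

$$\int h_0=1,\qquad \int h_0^2=\kappa,\qquad J(h_0)=0,\qquad\text{where } J(h):=\int_0^bh\,(\psi-2).$$

Fix $\varepsilon\in(0,1)$. Mix $h_0$ with a small multiple of the indicator of $(0,1)$, on which $\psi>2$, and then approximate in $L^2(0,b)$. This produces a continuous $h\ge0$, compactly supported in $(0,b)$, with

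$$\int h=1,\qquad \int h^2\le\kappa+\varepsilon,\qquad J(h)>0.$$

Choose $R>1$ so that its support lies in $[1/R,R]$.

Consider the infinite matrix $\bar B_{ij}=h(j/i)/i$. By convergence of Riemann sums, its row sums tend to 1, and $i\sum_j\bar B_{ij}^2\to\int h^2$. Likewise, as $k\to\infty$,

$$k^{\alpha-1}\delta_k(\bar B)\to\int h(u)\int_1^{1/u}t^{-\alpha}dt\,du=J(h)>0.$$

Choose $k_0$ beyond which $\delta_k(\bar B)>0$ and the row sums exceed $1-\varepsilon$.

Let $B$ be the leading $n\times n$ block of $\bar B$, with the entries above the diagonal set to zero whenever $i<k_0$ or $j>n/R$. If $k<k_0$ or $k\ge n/R$, the second sum in (7) vanishes for $B$. For the remaining $k$, the first sum is the same as for $\bar B$, and the second is no larger. Thus $\delta_k(B)\ge0$ for every $k$.

The rows with $k_0\le i\le n/R^2$ retain all their entries. Since $0<\pi_is_i\le1/i$, the other rows contribute $O(1)$ to $\|A\|^2=\sum_i\pi_is_i$. Now (12) gives

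$$(1-\varepsilon)\big(\|A\|^2-O(1)\big)\le\|A\|\sqrt{(\kappa+\varepsilon+o(1))\ln n}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. Since $\nu\le\|A\|^2$, the proof is complete. □

**Remark 5.1.** For $\alpha=1$ we have $\Psi\sim\frac12\ln n$, so $\nu/\Psi\to4\exp(-2)\approx0.54$. The constant $1/7$ in Theorem 3.1 cannot be raised above this value.

## 6 Conclusion

We have determined, within a factor of 7, the least nuclear norm of a nonnegative matrix with prescribed positive Perron vectors. The same closed formula bounds from below the rank that the regularized model (1) can deliver, although a matrix of rank one is always feasible. For transition matrices we found the worst case up to an additive constant, and the leading term for every power law with exponent above $1/2$.

Two questions are left open. The best constant in the lower bound of Theorem 3.1 lies between $1/7$ and $4\exp(-2)$, and we have not determined it. For power laws with $\alpha>1/2$, our results show only that the solutions of (2) have rank $\Omega(\ln n)$. Theorem 5.1 suggests that their rank may be much larger.
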